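\documentclass[conference]{IEEEtran}
\usepackage{times}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\begin{document}
\title{An Equidistance Proof of Variance Stabilization in ``Draw and Discard'' Machine Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we give a simpler proof of the variance-stabilizing theorem of Pihur et al. The theorem concerns a server that holds $k$ instances of a model and repeatedly overwrites a random instance with a noisy copy of a random instance. If the noise has variance $\sigma^2$, an expected variance of $\frac{k}{2}\sigma^2$ among the instances is preserved. We prove this by checking a stronger invariant, namely that every two instances are at mean squared distance $k\sigma^2$. The check takes one line. It succeeds separately for each choice of the overwritten instance, so the averaging over discards on which earlier arguments rest can be dropped. As a by-product, the theorem extends, under the usual initialization, to every discard schedule fixed in advance.
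\end{abstract}

\section{Introduction}
In this work, we revisit the main theorem of ``Draw and Discard'' Machine Learning (DDML), a framework for locally private training due to Pihur et al.~\cite{ddml}. A DDML server stores a pool of $k$ instances of one model. A client receives a random instance and returns it with noise added, and the server writes the result over an independently chosen instance. Although noise enters at every step, the pool does not spread out: by Theorem~1 of~\cite{ddml}, its expected variance stays at $\frac{k}{2}$ times that of the noise. Both the initialization and the spam filter of DDML depend on this fact.

The proof in~\cite{ddml} balances updates that raise the variance against updates that lower it. Shorter arguments can be taken from population genetics, where the same process is called the Moran model. These too obtain the answer by averaging over the instance that is discarded.

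We observe that this averaging is unnecessary. If all pairs of instances are at mean squared distance $k\sigma^2$, then a noisy copy of a random instance is at that same distance from \emph{every} instance, and so it can take the place of any of them. The resulting proof has three features.
\begin{enumerate}
\item \emph{One computation}: the only arithmetic about the update is $\sigma^2+(k-1)\sigma^2=k\sigma^2$. We do not track the pool average, trace ancestry or solve a recursion.
\item \emph{Full strength}: it is exact for every $k\ge2$, every centered noise of finite variance and every pool with the stated expected variance, however its instances are correlated.
\item \emph{Wider reach}: started from the DDML initialization, it also covers deterministic rules such as discarding the oldest instance.
\end{enumerate}

Section~\ref{sec:related} describes the earlier arguments and what we take from them. Section~\ref{sec:ddml} sets up the update and proves the theorem. Section~\ref{sec:discussion} compares the proofs and records the limits of the result.

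\section{Related Work}\label{sec:related}
Replacing a random member of a population by the offspring of a random member is Moran's model~\cite{moran58}, and additive noise corresponds to the stepwise mutations of Ohta and Kimura~\cite{ohta}. That populations of this kind wander as a clump of stable width goes back to Moran~\cite{moran75} and Kingman~\cite{kingman}. We know of three ways to compute the width.

\textbf{Total Variance:}
Pihur et al.~\cite{ddml} condition on whether the drawn and discarded instances coincide. When they differ, the pool is split into groups of sizes $2$ and $k-2$, and the variance is decomposed within and between the groups. The two cases give
\begin{equation}\label{eq:cases}
\Bigl(\frac{k}{2}+\frac{1}{k}\Bigr)\sigma^2
\quad\text{and}\quad
\frac{k^3-k^2-2}{2k(k-1)}\,\sigma^2,
\end{equation}
whose weighted average is $\frac{k}{2}\sigma^2$.

\textbf{Moment Expansion:}
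Lawson and Jensen~\cite[Eqs.~(7)--(11)]{lawson} study the same update with mutations of size $\pm1$. They expand the change in the empirical variance, including the shift of the empirical mean, average over the birth and the death, and find where the drift vanishes. They take the average under a Gaussian approximation of the population, but the approximation is easy to remove.

\textbf{Pair Ancestry:}
The expected squared difference between two individuals can be found from the time back to their common ancestor, as in Pritchard and Feldman~\cite{pritchard}. A similar method is used for diffusing particles in~\cite{meyer,mulatier}. This approach is the closest to ours, and the idea of measuring spread through pairs belongs to it. Our contribution is to treat equality of all the pair distances as an invariant of each individual discard, which removes the ancestry from the argument.

\section{Variance Stabilization in Draw and Discard}\label{sec:ddml}
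In this section, we fix the update and the quantity it preserves, and then prove the theorem. No result from Section~\ref{sec:related} is used.

\subsection{The Server-Side Update}
The theorem is a statement about each model weight separately, so we fix one weight. Let $x=(x_1,\ldots,x_k)$, $k\ge2$, list its values in the $k$ instances. These are random variables with finite second moments. As in Theorem~1 of~\cite{ddml}, the client's contribution is pure noise. Algorithm~\ref{alg} shows one update.

\begin{algorithm}[ht]
\caption{One update of one weight. The variables $x$, $I$, $J$ and $Z$ are mutually independent.}
\label{alg}
\begin{algorithmic}
\STATE Draw: choose $I$ uniformly from $\{1,\ldots,k\}$
\STATE Perturb: sample $Z$ with mean $0$ and variance $\sigma^2$
\STATE Discard: choose $J$ uniformly from $\{1,\ldots,k\}$
\STATE Set $x'_J=x_I+Z$, and $x'_a=x_a$ for $a\ne J$
\end{algorithmic}
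\end{algorithm}

\subsection{Intra-model Variance}
Write $\bar x$ for the average of the pool. The \emph{intra-model variance} is the sample variance of the instances, or equivalently half the average squared distance between two of them:
\begin{equation}\label{eq:pairs}
V(x)=\frac{\sum_a(x_a-\bar x)^2}{k-1}
=\frac12\cdot\frac{\sum_{a\ne b}(x_a-x_b)^2}{k(k-1)}.
\end{equation}
To verify this textbook identity, expand $\bigl((x_a-\bar x)-(x_b-\bar x)\bigr)^2$ and sum over all ordered pairs $(a,b)$. The cross terms sum to zero.

We call the pool \emph{equidistant} if
\[
E(x_a-x_b)^2=k\sigma^2\qquad\text{for all }a\ne b.
\]
By~(\ref{eq:pairs}), an equidistant pool has $E\,V(x)=\frac{k}{2}\sigma^2$. DDML initializes its instances independently, with a common mean and variance $\frac{k}{2}\sigma^2$, so its initial pool is equidistant.

\subsection{The Variance-stabilizing Property}
\begin{theorem}[Pihur et al.~\cite{ddml}]\label{thm:main}
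If $E\,V(x)=\frac{k}{2}\sigma^2$, then $E\,V(x')=\frac{k}{2}\sigma^2$. Hence the expected intra-model variance keeps this value through any number of updates.
\end{theorem}

Intuitively, from the viewpoint of any one instance, the draw picks that very instance one time in $k$. This brings the copy closer by $\frac1k\cdot k\sigma^2$ in mean square, which is exactly what the noise adds back.

\begin{proof}
We may assume that $x$ is equidistant. Indeed, $V$ and the update rule are symmetric in the instances, so we are free to list them in a uniformly random order. All pairs then have the same mean squared distance, which is $k\sigma^2$ by~(\ref{eq:pairs}).

Fix the discarded position $J=j$. This does not affect the law of $(x,I,Z)$, and pairs that avoid $j$ are unchanged. For $b\ne j$, since $Z$ is independent and centered and $I$ is uniform,
\begin{equation}\label{eq:key}
\begin{split}
E(x_I+Z-x_b)^2&=\sigma^2+\frac1k\sum_{a=1}^kE(x_a-x_b)^2\\
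&=\sigma^2+(k-1)\sigma^2=k\sigma^2.
\end{split}
\end{equation}
Thus $x'$ is equidistant, and so $E\,V(x')=\frac{k}{2}\sigma^2$.
\end{proof}

\subsection{Other Discard Rules}
For the DDML initialization, the first paragraph of the proof is not needed, and the second never refers to the distribution of $J$. We therefore get more than was asked for.

\begin{corollary}\label{cor:any}
Start from an equidistant pool. Let the discarded positions $J_1,J_2,\ldots$ be any sequence, deterministic or random, that is independent of the initial pool, the draws and the noise taken together. Then the expected intra-model variance is $\frac{k}{2}\sigma^2$ after every update.
\end{corollary}

\begin{proof}
Condition on the sequence and apply~(\ref{eq:key}) at each step.
\end{proof}

For example, the server may cycle through the positions, or even overwrite the same position forever. The independence assumption cannot be dropped. Under the ``Same Instance Replace'' rule of~\cite{ddml}, where $J=I$, each update adds $\sigma^2$ to the mean squared distance of $k-1$ unordered pairs, so $E\,V$ grows by $\sigma^2/k$ per step.

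\section{Discussion}\label{sec:discussion}
\textbf{Comparing the Proofs:}
For a fair comparison, we put the two arguments from population genetics in the shortest exact form we know. With $A=x_I-\bar x$ and $B=x_J-\bar x$, the moment expansion starts by deriving
\begin{multline*}
(k-1)\bigl(V(x')-V(x)\bigr)\\
=(A+Z)^2-B^2-\frac{(A+Z-B)^2}{k},
\end{multline*}
where the last term accounts for the moving average. It then shows that $A$, $B$ and $Z$ are orthogonal, uses the uniformity of both $I$ and $J$ to get $EA^2=EB^2=\frac{k-1}{k}E\,V(x)$, and cancels a gain against a loss.

The ancestry argument follows a random pair back through one update. The pair contains the new instance with probability $2/k$, and has a single parent with probability $2/k^2$. Otherwise its parents again form a uniformly random pair of distinct instances. Its mean squared distance $D$ therefore obeys
\[
D'=\Bigl(1-\frac{2}{k^2}\Bigr)D+\frac{2}{k}\sigma^2,
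\]
whose fixed point is $k\sigma^2$.

Both arguments are already short, and our saving over them is smaller than our saving over~\cite{ddml}. It consists in leaving out a step that they share. Each of them works out how fast the variance moves, which depends on the discard rule, in order to learn where it stands still. Equation~(\ref{eq:key}) establishes the stationary value directly. Corollary~\ref{cor:any} shows that the step has been removed and not merely abbreviated, since it covers schedules for which the probabilities $2/k$ and $2/k^2$ no longer describe a given pair. In return for the extra step, the earlier arguments also give the rate of convergence from other starting values, which is not part of Theorem~\ref{thm:main}.

\textbf{Reading the Theorem:}
The statement in~\cite{ddml} speaks of the variance of the weights. The text around it identifies this as the intra-model variance, and its proof uses the divisor $k-1$. As a check that $V$ is the same quantity, take an equidistant pool. Given $I=J$, we saw that $E\,V$ rises by $\sigma^2/k$. Given $I\ne J$, one pair loses $(k-1)\sigma^2$ and $k-2$ pairs gain $\sigma^2$ each, so $E\,V$ falls by $\sigma^2/(k(k-1))$. These are exactly the two values in~(\ref{eq:cases}).

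The theorem should not be read as a claim about the variance of a single instance across runs. From the DDML initialization, that variance becomes $\frac{k}{2}\sigma^2+\frac1k\sigma^2$ after one update. The pool drifts as a whole while keeping its expected width.

\textbf{Scope:}
Like the original theorem, ours concerns sequential updates that add only noise. It does not address gradient steps or overlapping client requests. The privacy amplification analysis of~\cite{ddml} makes its own use of random discards, and Corollary~\ref{cor:any} makes no claim about privacy under other schedules.

\section{Conclusions}
The variance-stabilizing property of DDML comes down to one fact: in an equidistant pool, a noisy copy of a random instance is as far from each instance, in mean square, as the instances are from one another. This proves the theorem in a single computation. It also shows that stability comes from drawing uniformly and independently of the discard, while the discard itself need not be random.

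\end{document}
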